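# The Price of Sharpness: A $\sqrt d$ Phase Transition for Partial Identification in Lipschitz MDPs under Support Holes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a finite-horizon MDP has Lipschitz rewards and Wasserstein-Lipschitz transitions, both observed only on the support of the logged data. We ask how closely one can determine the set of values that a target policy takes over all such MDPs. Call an interval *$K$-sharp* if it contains this identified set and lies in the closure of the identified set obtained by multiplying the transition Lipschitz constants by $K$. For states in $\ell_\infty^d$, the problem changes character at $K\asymp\sqrt d$. A multi-slope refinement of the Bellman–Whitney recursion is $600\sqrt d$-sharp for every horizon, support and target policy. For estimation, we take states in $[0,1]^d$ with $d\ge3$, a fixed horizon of at least three, a Lipschitz target policy, and $n$ independent transitions per stage from designs obeying a small lower mass bound on their supports. The minimax error of a $K$-sharp interval is then $n^{-1/(d+2)}$, up to logarithms, when $K\ge600\sqrt d$. It is $n^{-1/(2d)+o(1)}$ when $1<K<\max\{4/3,\sqrt d/4\}$. For finite rational instances in fixed dimension, there is an exact threshold $K_d^\star\asymp\sqrt d$: a $K$-sharp interval can be computed in polynomial time if $K\ge K_d^\star$, and computing one is NP-hard otherwise.

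## 1. Introduction and Positioning

Logged data say nothing directly about state–action pairs that were never visited. If a target policy reaches such a support hole, smoothness can still confine its value to an interval. Khan et al. (2024) found this interval exactly for one-step problems. For longer horizons, the Bellman–Whitney paper (Anonymous; hereafter BW) found it exactly over a class of Lipschitz $Q$-sequences satisfying a closure condition, and obtained endpoint rates of order $n^{-1/(d+2)}$.

An analyst's beliefs about smoothness usually concern the environment itself. The standard model has Lipschitz rewards and Wasserstein-Lipschitz transitions (Hinderer, 2005; Asadi et al., 2018). BW use it in their Appendix C as a sufficient condition for their class, but do not determine which values such MDPs can produce. That set is the direct sequential counterpart of the one-step interval, and it can be much smaller than the BW interval. This paper determines the cost of finding it, in samples and in computation.

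Both costs depend on how much slack $K$ is tolerated in the transition Lipschitz constants. With states in $\ell_\infty^d$, and under the assumptions of Theorems 4.2 and 5.2, the picture is as follows.

| | Small slack | Large slack |
|---|---|---|
| Minimax error | $n^{-1/(2d)+o(1)}$ for $1<K<\max\{4/3,\sqrt d/4\}$ | $\widetilde\Theta(n^{-1/(d+2)})$ for $K\ge600\sqrt d$ |
| Computation | NP-hard for $1\le K<K_d^\star$ | polynomial for $K\ge K^\star_d$ |

Here $\max\{9/7,\sqrt d/12\}\le K_d^\star\le600\sqrt d$.

**Contributions.** First, we prove a *dominating extension theorem*: one Lipschitz MDP matches the bounds of an explicit recursion, to any accuracy, at all stages and points at once. The slack is independent of the horizon, and neither closure nor policy regularity is needed. Second, we establish a *minimax phase transition*, with matching exponents on both sides. As $d$ grows, insisting on sharpness nearly squares the sample size needed for a given accuracy. Third, we identify the *exact computational threshold*. Fourth, we show that pessimistic control is maximin optimal up to the slack of the first result.

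**Positioning relative to prior work.** Tang et al. (2020) and BW constrain $Q$-functions, which gives outer bounds for our problem. Fonteneau et al. (2013) study worst-case returns over *deterministic* Lipschitz dynamics. They give relaxations and prove NP-hardness when the dimension is part of the input. Our model class is a non-rectangular ambiguity set, and such sets are intractable in general (Wiesemann et al., 2013). Our results concern stochastic dynamics in fixed dimension and quantify the slack that restores tractability.

Several tools are borrowed.

- The backup uses Wasserstein duality (Blanchet & Murthy, 2019; Gao & Kleywegt, 2023).
- The extension adapts the partitions of Whitney (1934) and Lee & Naor (2005). Naor (2022) showed that the Lipschitz extension modulus of $\ell_\infty^d$ has order $\sqrt d$. We need an extension that also dominates a prescribed backup.
- The geometric obstruction comes from Bohnenblust (1938), Sobczyk (1941) and Lindenstrauss (1964).
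- The statistical lower bound uses moment matching (Lepski et al., 1999), as do lower bounds for estimating Wasserstein distances (Niles-Weed & Rigollet, 2022) and for tolerant testing (Canonne et al., 2022).
- The reduction turns a relaxation gap into hardness, in the spirit of Feige (1998) and Raghavendra (2008).

**Why this problem is structurally different.** Real Lipschitz functions have a greatest extension. Lipschitz transition kernels do not, because the best transitions at two nearby holes may be incompatible. In $\ell_\infty^d$, reconciling them can cost a factor of order $\sqrt d$. Whether that cost is incurred can depend on features of the data that are too fine to estimate, or on the solution of an NP-hard problem. Once enough slack is granted to pay it in every case, each hole can be treated separately.

**Organization.** Section 2 defines the model. Sections 3, 4 and 5 treat identification, estimation and computation, and Section 6 treats control. Appendices A–E give full proofs.

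## 2. Setup and Lipschitz Completions

Stage $h\in[H]$ has a compact metric state space $\mathcal S_h$. The action set $\mathcal A$ is finite, and $\mathcal X_h=\mathcal S_h\times\mathcal A$ carries the metric $\mathsf d((s,a),(s',a'))=\mathsf d(s,s')+\mathbb I\{a\ne a'\}$. Fix an initial state $s_1$ and a Borel Markov target policy $\pi$, and put $(\mathsf A_h^\pi q)(s)=\sum_a\pi_h(a\mid s)q(s,a)$.

The population data are nonempty closed supports $C_h\subseteq\mathcal X_h$, mean rewards $r_h^{\rm b}:C_h\to\mathbb R$, and kernels $P_h^{\rm b}:C_h\to\Delta(\mathcal S_{h+1})$ for $h<H$. As in BW's least-favorable families, the supports need not arise from a single behavior policy.

**Definition 2.1** (Completions). Fix $\rho_h\ge0$ and $\kappa_h>0$. For $K\ge1$, let $\mathfrak M_K$ be the set of MDPs $(r_h,P_h)_h$ that agree with the data on each $C_h$ and satisfy
$$|r_h(x)-r_h(y)|\le\rho_h\,\mathsf d(x,y),\qquad W_1(P_h(x),P_h(y))\le K\kappa_h\,\mathsf d(x,y)\qquad(x,y\in\mathcal X_h).$$

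**Assumption 2.2** (Correct specification). $\mathfrak M_1\ne\varnothing$.

Let $\mathcal I_K=\{V_1^{\pi,M}(s_1):M\in\mathfrak M_K\}$. A stagewise mixture of two completions is a completion, and its value is a polynomial in the mixing weight. Hence $\mathcal I_K$ is a bounded interval. Write $\ell_K$ and $u_K$ for its endpoints. The identified set is $\mathcal I_1$.

**Definition 2.3** ($K$-sharpness). An interval $[\ell,u]$ is $K$-sharp if $\ell\in[\ell_K,\ell_1]$ and $u\in[u_1,u_K]$.

*Remark 2.4 (What slack measures).* A $K$-sharp interval is valid under the declared constants. Every value in its interior is produced by an MDP that fits the data and exceeds those constants by a factor of at most $K$. Slack does not bound the ratio of interval widths.

## 3. Near-Sharp Identification via Multi-Slope Envelopes

For bounded Borel $v$ on $\mathcal S_{h+1}$ and $\lambda\ge0$, let $v^\lambda(s)=\sup_z\{v(z)-\lambda\,\mathsf d(s,z)\}$. This function is $\lambda$-Lipschitz and majorizes $v$. Define $(\mathsf U_hv)(x)=\int v\,dP_h^{\rm b}(x)$ for $x\in C_h$, and
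$$(\mathsf U_hv)(x)=\inf_{\lambda\ge0}\ \min_{c\in C_h}\Big\{\int v^\lambda\,dP_h^{\rm b}(c)+\lambda\kappa_h\,\mathsf d(x,c)\Big\},\qquad x\notin C_h.\tag{3.1}$$
For each slope $\lambda$, the inner minimum is a McShane envelope of the kind used by BW. Here the slope is optimized at every point.

Let $\overline r_h(x)=\min_c\{r_h^{\rm b}(c)+\rho_h\mathsf d(x,c)\}$ and $\underline r_h(x)=\max_c\{r_h^{\rm b}(c)-\rho_h\mathsf d(x,c)\}$. With $\mathsf U_H\equiv0$, set
$$\overline Q_h=\overline r_h+\mathsf U_h\overline V_{h+1},\qquad \underline Q_h=\underline r_h-\mathsf U_h(-\underline V_{h+1}),\qquad \overline V_h=\mathsf A_h^\pi\overline Q_h,\qquad\underline V_h=\mathsf A_h^\pi\underline Q_h.\tag{3.2}$$

**Definition 3.1** (Partition constant). A metric space is *$\alpha$-partitionable* if, for every $t>0$, it has a countable partition of unity $(\varphi_j)$ such that $\operatorname{diam}\{\varphi_j>0\}\le t$ and $\sum_j|\varphi_j(x)-\varphi_j(y)|\le\alpha\,\mathsf d(x,y)/t$.

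**Theorem 3.2** (Horizon-free near-sharpness). *Under Assumption 2.2, suppose each $\mathcal X_h$ is $\alpha$-partitionable, and let $K_0=40(\alpha+2)$. Then:*

1. *every $M\in\mathfrak M_1$ satisfies $\underline Q_h\le Q_h^{\pi,M}\le\overline Q_h$ for all $h$;*
2. *for each $\varepsilon>0$ there are $M^\pm\in\mathfrak M_{K_0}$ with $Q_h^{\pi,M^+}\ge\overline Q_h-\varepsilon$ and $Q_h^{\pi,M^-}\le\underline Q_h+\varepsilon$ at every stage and point;*
3. *the interval $[\underline V_1(s_1),\overline V_1(s_1)]$ is $K_0$-sharp.*

*If every $\mathcal S_h\subset\ell_p^d$, one may take $K_0=600\,d^{\max\{1/2,1/p\}}$.*

*Proof sketch; full proof in Appendix A.* Cover each hole by patches whose size is comparable to their distance from the support. On each patch, choose one transition law that is favorable enough for every point of the patch. Blending these laws preserves domination and costs a factor $O(\alpha)$ in smoothness. Each stage has its own kernel, so this factor is not compounded. □

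**Example 3.3** (A single slope is not $K$-sharp for any fixed $K$). Take $H=2$, one action, $\mathcal S_1=\{0,1\}$, $C_1=\{0\}$, $s_1=1$, $r_1^{\rm b}=\rho_1=0$ and $\kappa_1=1$. Let $\mathcal S_2=\{0,1,N\}$, with $N>2$, be fully observed with rewards $0,1,2$. Let $P_1^{\rm b}(0)=\delta_1$. The completion $P_1(1)=\delta_0$ forces any valid BW radius to satisfy $L_1\ge1$, so the BW upper endpoint is at least $2$. However, $u_K=1+\min\{1,K/(N-1)\}$. Thus BW needs slack $N-1$, whereas (3.2) returns $u_1$ exactly.

## 4. Endpoint Estimation and a Minimax Phase Transition

**Assumption 4.1** (Sampling model). Each $\mathcal S_h$ is $[0,1]^d$ with the $\ell_\infty$ metric. The parameters $H$, $\mathcal A$, $s_1$, $\rho_h>0$, $\kappa_h>0$ and $\vartheta>0$ are fixed and known. So is the policy, which satisfies $\|\pi_h(\cdot\mid s)-\pi_h(\cdot\mid s')\|_1\le\Lambda\|s-s'\|$.

The unknowns are a $(\rho,\kappa)$-Lipschitz MDP and design laws $\mu_h$, whose supports $C_h$ satisfy
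$$\mu_h(B(c,t))\ge\vartheta t^d\qquad(c\in C_h,\ 0<t\le1).$$
Independently at each stage, we observe $n$ i.i.d. triples $(X,R,S')$. Here $X\sim\mu_h$, the reward $R\in[-1,1]$ has conditional mean $r_h(X)$, and $S'\sim P_h(X)$.

Define the minimax risk over this model by
$$\mathcal R_n(K)=\inf_{\hat\ell,\hat u}\ \sup\ \mathbb E\Big[\operatorname{dist}\big(\hat\ell,[\ell_K,\ell_1]\big)+\operatorname{dist}\big(\hat u,[u_1,u_K]\big)\Big].$$
At $K=1$ this is BW's endpoint loss, applied to $\mathcal I_1$. Put $K_d^-=\max\{4/3,\sqrt d/4\}$.

**Theorem 4.2** (Minimax phase transition). *Under Assumption 4.1, let $d\ge3$, $H\ge3$ and $K\ge1$. There is $\vartheta_0(d,K,|\mathcal A|)>0$ such that the following hold for $\vartheta\le\vartheta_0$ and all large $n$.*

1. *If $K\ge600\sqrt d$, then $c\,n^{-1/(d+2)}\le\mathcal R_n(K)\le C(\log n/n)^{1/(d+2)}$.*
2. *If $K>1$, then $\mathcal R_n(K)\le C\,n^{-1/(2d)}$.*
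3. *If $K<K_d^-$, then $\mathcal R_n(K)\ge c_\beta\,n^{-1/(2d)-\beta}$ for every $\beta>0$.*

*The constants may depend on $K$ and all fixed parameters, including $H$. The upper bounds hold for every $\vartheta>0$.*

*Proof sketch; full proofs in Appendices C and D.* The recursion (3.2) reads the observed transitions only through the one-parameter family $v^\lambda$, so scalar regression suffices. With small slack, we instead estimate the whole conditional law in $W_1$.

For the lower bound, we divide the next-state space into tiny cells. In each cell the data encode a signed multiple of the identity map on a subspace onto which no good projection exists. Under one prior, the multiples are small enough that every hole can be filled optimally. Under another prior, this is impossible even with slack $K$. The priors have matching moments, so they cannot be distinguished unless some cell receives many samples. □

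*Remark 4.3 (Scope).* The location of the transition is determined only up to a universal factor. At $K=1$ we prove only the lower bound. All results about the $\sqrt d$ threshold being necessary are for the $\ell_\infty$ metric, which is also the metric of BW's minimax analysis.

## 5. The Exact Computational Threshold

Fix $d$ and $\mathcal A$. A *finite instance* has finite state spaces in $\mathbb Q^d$, the $\ell_\infty$ metric, and rational data, policy and constants satisfying Assumption 2.2.

A *one-step instance* $\mathfrak g$ consists of one such transition stage $(\mathcal S,\mathcal S',C,P^{\rm b},\kappa,\pi)$ and a rational payoff $v$ on $\mathcal S'$. Let $\mathcal K(K)$ be the set of $K\kappa$-Lipschitz extensions of $P^{\rm b}$. Write
$$(P^\pi v)(s)=\sum_a\pi(a\mid s)\int v\,dP(s,a),\qquad G(s)=\max_{P\in\mathcal K(1)}(P^\pi v)(s).$$
The maximizer in $G(s)$ may depend on $s$.

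**Definition 5.1** (Price of simultaneous attainment). Let $K(\mathfrak g)$ be the least $K\ge1$ for which some $P\in\mathcal K(K)$ satisfies $P^\pi v\ge G$ on all of $\mathcal S$. Let $K_d^\star=\sup_{\mathfrak g}K(\mathfrak g)$.

**Theorem 5.2** (Exact threshold). *For every fixed $d\ge1$ and $\mathcal A$:*

1. *$\max\{9/7,\sqrt d/12\}\le K_d^\star\le600\sqrt d$;*
2. *if $K\ge K_d^\star$, a $K$-sharp interval for a finite instance can be computed in polynomial time, with $H$ part of the input;*
3. *if $1\le K<K_d^\star$, computing a $K$-sharp interval is NP-hard, already for $H=5$.*

*In particular, computing $\mathcal I_1$ is NP-hard even on the real line.*

*Proof sketch; full proof in Appendix E.* The algorithm solves one linear program per state and stage. For hardness, we take a one-step instance with $K(\mathfrak g)>K$ and route the chain into many copies of it. A satisfying Label Cover assignment concentrates the mass in each copy on a single state, where $G$ is attainable. In an unsatisfiable instance the mass is spread out, and value is lost even with slack $K$. □

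## 6. Pessimistic Control under Ambiguity

Replace $\mathsf A_h^\pi$ by $\max_a$ in the lower recursion of (3.2). Call the results $\underline Q^{\rm ctl}$ and $\underline V^{\rm ctl}$, and let $\underline\pi$ be greedy for $\underline Q^{\rm ctl}$.

**Corollary 6.1** (Maximin optimality up to slack). *Under the assumptions of Theorem 3.2, $\underline\pi$ earns at least $\underline V_1^{\rm ctl}(s_1)$ in every $M\in\mathfrak M_1$. For each $\varepsilon>0$, there is an $M\in\mathfrak M_{K_0}$ in which no policy earns more than $\underline V_1^{\rm ctl}(s_1)+\varepsilon$.*

The proof is in Appendix A. The second statement covers policies that use the history and know $M$.

## Impact Statement

This work is theoretical. Its intervals are valid only if the declared smoothness constants are correct, and those constants cannot be checked inside a support hole. The lower bounds also show that, in the worst case, the narrowest interval is harder to estimate than a wider one with a stated slack.

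## References

Anonymous. Bellman–Whitney envelopes: Sharp partial identification in offline control under support holes. Manuscript under review.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

Asadi, K., Misra, D., and Littman, M. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.

Blanchet, J. and Murthy, K. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 44, 2019.

Bohnenblust, F. Convex regions and projections in Minkowski spaces. *Ann. of Math.*, 39, 1938.

Canonne, C., Jain, A., Kamath, G., and Li, J. The price of tolerance in distribution testing. *COLT*, 2022.

Dudley, R. M. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40, 1969.

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 45, 1998.

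Fonteneau, R., Ernst, D., Boigelot, B., and Louveaux, Q. Min max generalization for deterministic batch mode reinforcement learning: Relaxation schemes. *SIAM J. Control Optim.*, 51, 2013.

Gao, R. and Kleywegt, A. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*, 48, 2023.

Hinderer, K. Lipschitz continuity of value functions in Markovian decision processes. *Math. Methods Oper. Res.*, 62, 2005.

Khan, S., Saveski, M., and Ugander, J. Off-policy evaluation beyond overlap: Sharp partial identification under smoothness. *ICML*, 2024.

Kindler, G., O'Donnell, R., Rao, A., and Wigderson, A. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

Lee, J. R. and Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 160, 2005.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

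Lindenstrauss, J. On nonlinear projections in Banach spaces. *Michigan Math. J.*, 11, 1964.

McShane, E. J. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

Naor, A. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2022.

Niles-Weed, J. and Rigollet, P. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28, 2022.

Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

Sobczyk, A. Projections in Minkowski and Banach spaces. *Duke Math. J.*, 8, 1941.

Tang, Z., Feng, Y., Zhang, N., Peng, J., and Liu, Q. Off-policy interval estimation with Lipschitz value iteration. *NeurIPS*, 2020.

Whitney, H. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 1934.

Wiesemann, W., Kuhn, D., and Rustem, B. Robust Markov decision processes. *Math. Oper. Res.*, 38, 2013.

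## A. Dominating Extensions

For a signed measure $\sigma$ of total mass zero, let $\|\sigma\|_W=\sup\{\int f\,d\sigma:\operatorname{Lip}f\le1\}$. Then $W_1(p,q)=\|p-q\|_W$.

### A.1. Wasserstein Balls

We include a proof of the following standard duality because $v$ may be discontinuous.

**Lemma A.1.** *Let $p$ be a probability measure on a compact metric space, let $v$ be bounded and Borel, and let $t>0$. Then*
$$\phi(t):=\sup\Big\{\int v\,dq:W_1(q,p)\le t\Big\}\ \ge\ \inf_{\lambda\ge0}\Big\{\int v^\lambda\,dp+\lambda t\Big\}.$$

*Proof.* The function $\phi$ is bounded, concave and nondecreasing, so it has a supergradient $\lambda\ge0$ at $t$. Thus $\int v\,dq-\lambda W_1(q,p)\le\phi(t)-\lambda t$ for every $q$.

Partition the space into finitely many Borel sets $B_i$ of diameter at most $\eta$. Choose $s_i\in B_i$ and $z_i$ with $v(z_i)-\lambda\mathsf d(s_i,z_i)\ge v^\lambda(s_i)-\eta$. For $q=\sum_ip(B_i)\delta_{z_i}$,
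$$\int v\,dq-\lambda W_1(q,p)\ge\int v^\lambda\,dp-(1+2\lambda)\eta .$$
Let $\eta\downarrow0$. □

### A.2. The Extension Lemma

We drop the stage index.

**Lemma A.2** (Dominating extension). *Let $\mathcal X$ be compact and $\alpha$-partitionable, and let $P^{\rm b}$ be $\kappa$-Lipschitz on $C$. For every bounded Borel $v$ and $\varepsilon>0$, there is a $40(\alpha+2)\kappa$-Lipschitz extension $P$ of $P^{\rm b}$ with $\int v\,dP(x)\ge(\mathsf Uv)(x)-\varepsilon$ for all $x$.*

*Proof.* **Construction.** Let $\delta(x)=\operatorname{dist}(x,C)$. For $k\in\mathbb Z$, let $\chi_k$ be the piecewise linear hat that equals $1$ at $2^k$ and vanishes outside $(2^{k-1},2^{k+1})$. Then $\sum_k\chi_k=1$ and $\sum_k|\chi_k'(t)|\le4/t$ almost everywhere on $(0,\infty)$.

Let $(\varphi_{k,j})_j$ be the partition of unity at scale $2^k$. For $i=(k,j)$ and $x\notin C$, put $w_i(x)=\chi_k(\delta(x))\varphi_{k,j}(x)$. Call $i$ *active* at $x$ if $w_i(x)>0$.

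For each index $i$ that is active somewhere, choose such a point $x_i$ and a nearest point $c_i\in C$ to it. Set $t_i=3\cdot2^k$. Whenever $i$ is active at $x$,
$$\mathsf d(x,c_i)\le2^k+2^{k+1}=t_i\le6\delta(x).\tag{A.1}$$
By Lemma A.1, choose $q_i$ with $W_1(q_i,P^{\rm b}(c_i))\le\kappa t_i$ and
$$\int v\,dq_i\ge\inf_{\lambda\ge0}\Big\{\int v^\lambda\,dP^{\rm b}(c_i)+\lambda\kappa t_i\Big\}-\varepsilon.$$
By (A.1), the right side is at least $(\mathsf Uv)(x)-\varepsilon$ wherever $i$ is active. Define $P=P^{\rm b}$ on $C$ and $P(x)=\sum_iw_i(x)q_i$ off $C$. Domination follows.

**Smoothness.** If $i$ is active at $x$ and $c\in C$, then (A.1) gives
$$W_1(q_i,P^{\rm b}(c))\le\kappa\big(2t_i+\mathsf d(x,c)\big)\le13\kappa\,\mathsf d(x,c).\tag{A.2}$$
By convexity, the same bound holds for $W_1(P(x),P(c))$.

Now let $x,y\notin C$ with $\delta(x)\le\delta(y)$, and let $c\in C$ be nearest to $x$. If $\mathsf d(x,y)\ge\delta(x)/2$, the triangle inequality through $P(c)$ gives
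$$W_1(P(x),P(y))\le13\kappa\big(2\delta(x)+\mathsf d(x,y)\big)\le65\kappa\,\mathsf d(x,y).$$
Otherwise, (A.2) gives $W_1(q_i,P^{\rm b}(c))\le20\kappa\delta(x)$ for every $i$ active at $x$ or $y$. Also,
$$\sum_i|w_i(x)-w_i(y)|\le\frac{4\,\mathsf d(x,y)}{\delta(x)}+\sum_k\chi_k(\delta(x))\frac{\alpha\,\mathsf d(x,y)}{2^k}\le\frac{(4+2\alpha)\,\mathsf d(x,y)}{\delta(x)}.$$
Since $P(x)-P(y)=\sum_i(w_i(x)-w_i(y))(q_i-P^{\rm b}(c))$, multiplying these two bounds finishes the proof. □

### A.3. Partitions of $\ell_p^d$

Tensor products of trigonometric bumps are a standard way to obtain a $\sqrt d$ bound; compare Kindler et al. (2008).

**Lemma A.3.** *If $\mathcal S\subset\ell_p^d$, then $\mathcal S\times\mathcal A$ is $12.8\,d^{\max\{1/2,1/p\}}$-partitionable.*

*Proof.* In this proof $\pi=3.14\ldots$. For $t\in\mathbb R$, let $e(t)\in\ell_2(\mathbb Z)$ have entries $\cos(\pi(t-j)/2)\,\mathbb I\{|t-j|<1\}$. This is a nonnegative unit vector moving at speed $\pi/2$.

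Let $E(s)=\bigotimes_{i\le d}e(s_i)$. The inequality $\prod_ib_i\ge1-\sum_i(1-b_i)$ for $b_i\in[0,1]$, applied to inner products, yields $\|E(s)-E(s')\|_2\le(\pi/2)\|s-s'\|_2$.

The functions $\varphi_j=E_j^2$, $j\in\mathbb Z^d$, sum to one. They are supported in cubes of side $2$, and Cauchy–Schwarz gives $\sum_j|\varphi_j(s)-\varphi_j(s')|\le3.2\|s-s'\|_2$. Rescaling shows that $\mathcal S$ is $\alpha'$-partitionable with $\alpha'=6.4\,d^{\max\{1/2,1/p\}}$.

On $\mathcal S\times\mathcal A$ at scale $t\le2$, use the functions $\varphi_j(s)\mathbb I\{a=a'\}$ at scale $t$, indexed by $(j,a')$. At scale $t>2$, use $\varphi_j(s)$ at scale $t/2$. The resulting constant is at most $\max\{4,2\alpha'\}=2\alpha'$. □

### A.4. Proof of Theorem 3.2 and Corollary 6.1

For $M\in\mathfrak M_1$, $c\in C_h$ and $\lambda\ge0$,
$$\int v\,dP_h(x)\le\int v^\lambda\,dP_h(x)\le\int v^\lambda\,dP_h^{\rm b}(c)+\lambda\kappa_h\mathsf d(x,c).$$
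Thus $\int v\,dP_h\le\mathsf U_hv$. Also $r_h\le\overline r_h$, so backward induction gives the upper bound in item 1. The functions in the recursion are bounded and Borel, since (3.1) is an infimum of continuous functions.

For item 2, let $M^+$ have rewards $\overline r_h$. Take its kernels from Lemma A.2 with $v=\overline V_{h+1}$ and tolerance $\varepsilon/H$. Backward induction gives $Q_h^{\pi,M^+}\ge\overline Q_h-(H-h)\varepsilon/H$.

Negating the rewards proves the lower statements, and item 3 follows. Lemma A.3 gives the constant for $\ell_p^d$.

For Corollary 6.1, the lower recursion of the fixed policy $\underline\pi$ coincides with the control recursion, so item 1 gives the first claim. The induction in item 2 uses only that $\mathsf A_h^\pi$ is monotone and commutes with adding constants. The same is true of $\max_a$, so that induction bounds the optimal $Q$-function of $M^-$. □

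## B. A Finite Obstruction to Extension

In this and the following appendices, $\|\cdot\|$ denotes the $\ell_\infty$ norm or the associated operator norm.

**Lemma B.1.** *Let $d\ge3$ and $K<K_d^-$. There are a subspace $Y\subset\mathbb R^d$ and a finite set $T\subset\mathbb Q^d$ containing $0$ such that no $K$-Lipschitz map $T\to Y$ fixes $T_0:=T\cap Y$ pointwise.*

*Proof.* We may work in $\ell_\infty^m$ for some $m\le d$ and then pad with zeros.

**Step 1: rational subspaces without good projections.** For $Y=\{y\in\mathbb R^3:\sum_iy_i=0\}$, averaging any projection onto $Y$ over coordinate permutations gives $I-\frac13\mathbf 1\mathbf 1^\top$. This has norm $4/3$, so every projection has norm at least $4/3$.

For $d\ge4$, take $m=4^k$ with $m\le d<4m$. Let $W$ be the Sylvester–Hadamard matrix of order $m$. It is symmetric and traceless, has entries $\pm1$, and satisfies $W^2=mI$. The subspace $Y=\{y:Wy=\sqrt m\,y\}$ is rational and has dimension $m/2$. Every projection $J$ onto $Y$ satisfies
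$$\frac m2=\operatorname{tr}J=\frac{\operatorname{tr}(WJ)}{\sqrt m}\le\frac1{\sqrt m}\sum_{i,j}|J_{ij}|\le\sqrt m\,\|J\|.$$
Hence $\|J\|>\sqrt d/4$. Choose whichever of the two subspaces gives the bound $K_d^-$.

**Step 2: linearization.** Suppose that every finite $T$ admits the forbidden map $F_T$. Since $\|F_T(u)\|\le K\|u\|$, a diagonal argument gives such a map on $\mathbb Q^m$. It extends continuously to a $K$-Lipschitz retraction $F:\mathbb R^m\to Y$.

Let $g$ and $g'$ be independent standard Gaussian vectors in $Y$ and $Y^\perp$. By Rademacher's theorem, $J_R=\mathbb E\,DF(Rg+g')$ is well defined, has range in $Y$, and has norm at most $K$. For $y\in Y$, Gaussian integration by parts gives
$$J_Ry=R^{-1}\mathbb E\big[F(Rg+g')\langle g,y\rangle\big]=y+O(1/R),$$
because $\|F(Rg+g')-Rg\|\le K\|g'\|$. Any limit point of $J_R$ as $R\to\infty$ is a projection onto $Y$ of norm at most $K$. This contradicts Step 1. □

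## C. Upper Bounds for Endpoint Estimation

Set $\bar L_{H+1}=0$ and $\bar L_h=(1+\Lambda/2)(\rho_h+\kappa_h\bar L_{h+1})$, with the product $\kappa_H\bar L_{H+1}$ read as zero. BW's Lemma C.4 states that $\mathsf A_h^\pi$ multiplies Lipschitz constants by at most $1+\Lambda/2$. By induction, $V_h^{\pi,M}$ is $\bar L_h$-Lipschitz for every $(\rho,\kappa)$-Lipschitz MDP $M$.

All estimators are clipped to a fixed interval containing every $\mathcal I_K$. Events of probability $O(1/n)$ therefore do not affect the rates.

### C.1. Empirical Anchors

Let $t$ be the reciprocal of an integer, of the order specified below. Partition $\mathcal X_h$ into cubes of side $t$, separately for each action. Call a cube *heavy* if it contains at least $N=3^{-d}\vartheta nt^d/2$ samples.

In each heavy cube, choose one sampled point $\hat c$. Let $\hat r(\hat c)$ be the mean reward and $\hat P(\hat c)$ the empirical next-state law of that cube. These anchors form a set $\hat C_h\subseteq C_h$.

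A ball $B(c,t)$ meets at most $3^d$ cubes, so one of them has mass at least $3^{-d}\vartheta t^d$. In both applications below, $N$ grows polynomially in $n$. A Chernoff bound then shows that, with probability $1-O(1/n)$,
$$\text{every }c\in C_h\text{ is within }2t\text{ of }\hat C_h.\tag{C.1}$$
Conditionally on the design points, the mean of $\hat P(\hat c)$ is within $\kappa_ht$ of $P_h^{\rm b}(\hat c)$ in $W_1$. By Hoeffding's inequality, with probability $1-O(1/n)$,
$$\max_{\hat c}|\hat r(\hat c)-r_h^{\rm b}(\hat c)|=O\big(t+\sqrt{\log n/N}\big).\tag{C.2}$$

### C.2. Large Slack

Take $t\asymp(\log n/n)^{1/(d+2)}$, so that $\sqrt{\log n/N}=O(t)$.

If $v$ is $L$-Lipschitz, then $v^\lambda=v$ for $\lambda\ge L$. Hence (3.1) may be restricted to $\lambda\in[0,L]$, and it then holds on $C_h$ as well. It follows that $\mathsf U_hv$ is $L\kappa_h$-Lipschitz. By induction, $\overline V_h$ is $\bar L_h$-Lipschitz.

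Define $\hat{\mathsf U}_h$ by (3.1) at all points, using $(\hat C_h,\hat P)$ and $\lambda\in[0,\bar L_{h+1}]$. Run (3.2) with this operator and the reward envelopes built from $(\hat C_h,\hat r)$.

Both $\hat{\mathsf U}_h$ and $\mathsf A_h^\pi$ are nonexpansive in the supremum norm. The error in the upper endpoint is therefore at most the sum, over stages, of the reward-envelope error and $\|\hat{\mathsf U}_hv-\mathsf U_hv\|_\infty$, where $v=\overline V_{h+1}$ is *nonrandom*. The reward-envelope error is $O(t)$ by (C.1) and (C.2).

Since $\|v^\lambda-v^{\lambda'}\|_\infty\le|\lambda-\lambda'|$, Hoeffding's inequality on a $\lambda$-grid of mesh $t$ gives, with probability $1-O(1/n)$,
$$\max_{\hat c}\ \sup_{\lambda\le\bar L_{h+1}}\Big|\int v^\lambda\,d\big(\hat P(\hat c)-P_h^{\rm b}(\hat c)\big)\Big|=O(t).$$
The bracket in (3.1) is $2\bar L_{h+1}\kappa_h$-Lipschitz in $c$. By (C.1), replacing $C_h$ with $\hat C_h$ costs a further $O(t)$.

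Thus $\overline V_1(s_1)$ is estimated within $O(t)$, and likewise $\underline V_1(s_1)$. Theorem 3.2 gives the upper bound in item 1 of Theorem 4.2. □

### C.3. Any Slack Greater than One

**Lemma C.1** (Repairing an approximate completion). *Let $P^{\rm b}$ have a $\kappa$-Lipschitz extension $P_0$. Let $\tilde P$ be $\kappa$-Lipschitz and within $\eta>0$ of $P^{\rm b}$ on $C$. For every $K>1$, there is a $K\kappa$-Lipschitz extension of $P^{\rm b}$ that is within $3e^{3/(K-1)}\eta$ of $\tilde P$ everywhere.*

*Proof.* We use a logarithmic cutoff. Put $b=3/(K-1)$, $t_0=\eta/\kappa$, $\delta(x)=\operatorname{dist}(x,C)$ and $m(x)=\max\{\delta(x),t_0\}$. Then
$$W_1(P_0(x),\tilde P(x))\le\eta+2\kappa\delta(x)\le3\kappa m(x).$$
Let $\chi=\big(1-b^{-1}\log(m/t_0)\big)_+$ and $P=\chi P_0+(1-\chi)\tilde P$. This kernel agrees with $P^{\rm b}$ on $C$. It equals $\tilde P$ where $m\ge t_0e^b$, which gives the distance bound.

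If $m(x)\le m(y)$, then $|\chi(x)-\chi(y)|\le\mathsf d(x,y)/(b\,m(x))$. Therefore
$$W_1(P(x),P(y))\le\kappa\,\mathsf d(x,y)+|\chi(x)-\chi(y)|\,W_1(P_0(x),\tilde P(x))\le(1+3/b)\kappa\,\mathsf d(x,y).\qquad\square$$

Take $t\asymp n^{-1/(2d)}$, so that $N\asymp\sqrt n$. Condition on the design, and let $\bar P$ be the mean of $\hat P=\hat P(\hat c)$. For any set $D$, $\operatorname{Var}\hat P(D)\le\bar P(D)/N$. The usual dyadic transport bound (Dudley, 1969) gives
$$\mathbb E\,W_1(\hat P,\bar P)\lesssim2^{-J}+\sum_{j\le J}2^{-j}\,2^{jd/2}N^{-1/2}\lesssim N^{-1/d},$$
where $2^J\asymp N^{1/d}$ and we used $d\ge3$. McDiarmid's inequality adds $O(\sqrt{\log n/N})=o(t)$, uniformly over anchors. Hence $\hat P$ and $\hat r$ are within $C_1t$ of the population data at every anchor, with probability $1-O(1/n)$.

Output the range of values over all $(\rho,\kappa)$-Lipschitz MDPs $\tilde M$ that are within $C_1t$ of $(\hat r,\hat P)$ at the anchors. If there are none, output $\{0\}$.

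On the good event, this family contains $\mathfrak M_1$. By (C.1), each member $\tilde M$ is within $O(t)$ of the data on all of $C_h$. Repair its kernels using Lemma C.1, and clip its rewards between $\underline r_h$ and $\overline r_h$. The result is some $M\in\mathfrak M_K$ that is uniformly within $O(t)$ of $\tilde M$. Finally,
$$V_1^{\pi,M}(s_1)-V_1^{\pi,\tilde M}(s_1)=\mathbb E_M\sum_h\Big[(r_h-\tilde r_h)(X_h)+\int V_{h+1}^{\pi,\tilde M}\,d(P_h-\tilde P_h)(X_h)\Big]=O(t).$$
This proves item 2 of Theorem 4.2. □

## D. Minimax Lower Bounds

The lower bound in item 1 is the usual two-point argument, as in BW's Theorem 6.3. Use uniform designs with full support, constant kernels, and zero rewards after stage 1. Let the first reward be $\pm1$-valued, with mean either $0$ or $\rho_1(t-\|s-s_1\|)_+$. Every $\mathcal I_K$ is a singleton. The two values differ by $\rho_1t$, and the KL divergence is $O(nt^{d+2})$. Take $t$ to be a small multiple of $n^{-1/(d+2)}$.

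We now prove item 3.

### D.1. Two Priors

**Lemma D.1.** *For every integer $k$ and $B>0$, there are laws $\Pi_0,\Pi_1$ on $[-1,1]$ whose first $k$ moments agree and for which $\mathbb E_{\Pi_0}|\theta|>B\,\mathbb E_{\Pi_1}|\theta|$.*

*Proof.* On polynomials of degree at most $k$, the functionals $p\mapsto(p(\tau)+p(-\tau)-2p(0))/(2\tau^2)$ are bounded uniformly in $\tau\in(0,1)$. By interpolation at $k+1$ fixed nodes, they are represented by signed measures $\sigma_\tau$ of uniformly bounded variation.

The positive measures $\frac12(\delta_\tau+\delta_{-\tau})+\tau^2\sigma_\tau^-$ and $\delta_0+\tau^2\sigma_\tau^+$ then agree on these polynomials, including constants. They integrate $|\theta|$ to at least $\tau$ and to $O(\tau^2)$, respectively. Normalize them and take $\tau$ small. □

### D.2. One Cell

Fix $K<K'<K_d^-$, and choose $\zeta\in(0,1)$ with $K(1+2\zeta)(1+\zeta)/(1-\zeta)\le K'$. Take $Y,T,T_0$ from Lemma B.1, applied with $K'$. By compactness, there is $\gamma>0$ such that every $K'$-Lipschitz $F:T\to\mathbb R^d$ fixing $T_0$ satisfies
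$$\sum_{u\in T}\operatorname{dist}(F(u),Y)\ge\gamma.\tag{D.1}$$

Define $\psi=c$ on $B(c,r_0)$ for each $c\in T_0$, and $\psi=0$ on $\{\|u\|\ge R\}$. For $r_0$ small and $R$ large, these sets are disjoint and $\psi$ is $(1+\zeta)$-Lipschitz. Extend each coordinate by McShane's (1934) formula and truncate. This gives a bounded $(1+\zeta)$-Lipschitz map $\psi:\mathbb R^d\to\mathbb R^d$.

Let $\varphi_c$ be a $(2/r_0)$-Lipschitz bump with values in $[0,1]$, equal to $1$ on $B(c,r_0/2)$ and to $0$ outside $B(c,r_0)$. The observed region will be
$$O=\bigcup_{c\in T_0}B(c,r_0/2)\ \cup\ \{\|u\|\ge R\}.$$

Let $\omega$ be the law of $\sum_{c\in T_0}\iota_cc$, where the $\iota_c$ are independent and uniform on $\{-N_0,\dots,N_0\}$. Write $\omega_y$ for its translate by $y$. The measure $e_c=\omega_c+\omega_{-c}-2\omega$ is the difference between $\omega-\omega_{-c}$ translated by $c$ and $\omega-\omega_{-c}$ itself. Hence
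$$\|e_c\|_W\le\frac{2\|c\|}{2N_0+1}.$$
Choose $N_0$ so large that $u\mapsto\sum_c\varphi_c(u)e_c$ is $\zeta$-Lipschitz in $\|\cdot\|_W$.

Put $w=1/|T_0|$ and $\bar\omega=w\sum_{c\in T_0}\omega_c$. This measure has finite support in $Y$. For $\theta\in[-1,1]$, let $\theta_-=\max\{-\theta,0\}$, take $\operatorname{sgn}0=1$, and define
$$\Delta^0_\theta(u)=|\theta|\big(\omega_{\operatorname{sgn}(\theta)\psi(u)}-\omega\big)-\theta_-\sum_c\varphi_c(u)e_c,\qquad \Delta^1_\theta(u)=\theta\sum_c\varphi_c(u)(\omega_c-\omega).$$
These signed measures have four properties.

- **Agreement on $O$.** Both equal $\theta(\omega_c-\omega)$ on $B(c,r_0/2)$, and both vanish when $\|u\|\ge R$. In particular, both are linear in $\theta$ on $O$.
- **Positivity.** Both $\bar\omega+w\Delta_\theta^i(u)$ are probability measures, because $\bar\omega\ge w\omega_c$ for all $c\in T_0$, including $c=0$. For $\theta<0$ and $u\in B(c,r_0)$, use $\Delta_\theta^0=|\theta|[(1-\varphi_c)(\omega_{-c}-\omega)+\varphi_c(\omega-\omega_c)]$.
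- **Smoothness.** In $\|\cdot\|_W$, the map $\Delta_\theta^0$ is $(1+2\zeta)|\theta|$-Lipschitz. The map $\Delta_\theta^1$ is $B|\theta|$-Lipschitz, where $B=(2/r_0)\sum_c\|c\|$.
- **Supports.** All these measures live in a fixed ball $B(0,D)$. Moreover, $\bar\omega+w\Delta_\theta^1(u)$ is supported in $\operatorname{supp}\bar\omega$.

### D.3. The Two Families of MDPs

Given $\beta>0$, choose $k$ with $2d\beta(k+1)>1/2+d\beta$. Take $\Pi_0,\Pi_1$ from Lemma D.1 with this $k$ and $B$, and let $b=\mathbb E_{\Pi_0}|\theta|>0$.

Choose $\eta\asymp n^{-1/(2d)-\beta}$ so that cubes of side $4D\eta$ tile $[0,1]^d$. Let their centers be $z_1,\dots,z_m$, where $m\asymp\eta^{-d}$. Define
$$\Gamma=\bigcup_j\big(z_j+\eta\operatorname{supp}\bar\omega\big),\qquad\xi=\frac{w\eta b(1+2\zeta)(1+\zeta)}{\kappa_2}.$$
Write stage-2 states as $x_0+\xi u$, where $x_0$ is the center of $[0,1]^d$.

For $i\in\{0,1\}$ and $\boldsymbol\theta\in[-1,1]^m$, define an action-independent MDP as follows.

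- **Stage 1.** The reward is zero, and the next state is uniform on $x_0+\xi T$.
- **Stage 2.** The reward is zero. From $x_0+\xi u$, draw $j$ uniformly from $[m]$ and $z\sim\bar\omega+w\Delta^i_{\theta_j}(u)$. Move to $z_j+\eta z$.
- **Stage 3.** The reward is $-\rho_3\operatorname{dist}(s,\Gamma)$, which lies in $[-1,0]$ for large $n$. All later rewards are zero, and all kernels from this stage on are constant.

Rewards are noiseless. All designs are uniform with full support, except at stage 2. There the design is uniform on $C_2=((x_0+\xi O)\cap[0,1]^d)\times\mathcal A$.

We check the mass condition when $R\xi\le1/4$. A ball of radius $t\le1$ centered in the outer part of $C_2$ contains volume at least $(t/4)^d$ of that part. A ball centered in an inner cube contains volume at least $(r_0t/2R)^d$ of that cube if $t\le2R\xi$. Otherwise it contains a ball of radius $t/2$ centered in the outer part. Hence $\vartheta_0=(r_0/8R)^d/|\mathcal A|$ suffices. This number does not depend on $n$ or $\beta$.

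Under hypothesis $i$, draw the $\theta_j$ independently from $\Pi_i$. Let $\hat b=m^{-1}\sum_j|\theta_j|$. By the law of large numbers, the events
$$\mathcal E_0=\{|\hat b/b-1|\le\zeta\},\qquad\mathcal E_1=\{\hat b\le b/B\}$$
have probability tending to one under their respective hypotheses. The stage-2 Lipschitz constants are at most $w\eta\hat b(1+2\zeta)/\xi$ and $w\eta\hat bB/\xi$, respectively. On $\mathcal E_i$ these are at most $\kappa_2$, so the MDP satisfies Assumption 4.1.

### D.4. Separation of the Endpoints

Let $u^\circ$ be the expected stage-2 reward under the envelope $\overline r_2$. It is the same for all $i$, $\boldsymbol\theta$ and $K$.

Under hypothesis 1, the kernel is supported on $\Gamma$. Thus $u_1\ge u^\circ$ on $\mathcal E_1$.

Under hypothesis 0, suppose $\mathcal E_0$ holds, and take any completion in $\mathfrak M_K$. Since $\pi_2$ is Lipschitz, for large $n$ some action $a$ has probability at least $1/(2|\mathcal A|)$ throughout $x_0+\xi T$. Write $P(u)$ for the completed kernel at $(x_0+\xi u,a)$.

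On $\Gamma$, define $f(z_j+\eta z)=\operatorname{sgn}(\theta_j)\eta z\in Y$. Points of $\Gamma$ in different cells are at least $2D\eta$ apart, so $f$ is $1$-Lipschitz. Extend it coordinatewise to a $1$-Lipschitz map $[0,1]^d\to\mathbb R^d$, and set
$$F(u)=\frac1{w\eta\hat b}\int f\,d\big(P(u)-P(0)\big),\qquad u\in T.$$
For $c\in T_0$ the kernel $P(c)$ is fixed by the data, and $\omega_c-\omega$ has first moment $c$. Therefore $F(c)=c$. The Lipschitz constant of $F$ is at most $K\kappa_2\xi/(w\eta\hat b)\le K'$.

Also, $\int f\,dP(0)\in Y$ and $\operatorname{dist}(f(z),Y)\le\operatorname{dist}(z,\Gamma)$. So (D.1) implies
$$\sum_{u\in T}\int\operatorname{dist}(z,\Gamma)\,P(u)(dz)\ge\gamma w\eta\hat b.$$
Stage-3 rewards are nonpositive. It follows that, on $\mathcal E_0$,
$$u_K\le u^\circ-c'\eta,\qquad c'=\frac{\rho_3\gamma wb(1-\zeta)}{2|\mathcal A||T|}.$$

### D.5. Indistinguishability

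Only stage-2 samples from the inner cubes depend on $\boldsymbol\theta$. Call them *informative*. Each sample is informative with probability $p=O(\eta^d)$, and its destination cell is uniform for every $\boldsymbol\theta$.

Condition on all design points and destination cells. The cells are then independent under either prior. If cell $j$ receives at most $k$ informative samples, their likelihood is a polynomial of degree at most $k$ in $\theta_j$. This polynomial is the same for $i=0$ and $i=1$, so its two prior expectations agree.

The total variation distance between the two mixture laws is therefore at most the probability that some cell receives $k+1$ informative samples. This is at most
$$m\,(np/m)^{k+1}=O\big(\eta^{-d}(n\eta^{2d})^{k+1}\big)=O\big(n^{1/2+d\beta-2d\beta(k+1)}\big)=o(1).$$

Given an estimator, declare hypothesis 1 when $\hat u\ge u^\circ-c'\eta/2$. The two error probabilities sum to at least $1-o(1)$, even after intersecting with $\mathcal E_0$ and $\mathcal E_1$. Each such error incurs loss at least $c'\eta/2$. Hence $\mathcal R_n(K)\ge c'\eta/5$ for large $n$. □

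## E. Proof of the Computational Threshold

### E.1. Size of the Threshold

We have $G\le\mathsf A^\pi\mathsf Uv$. Lemmas A.2 and A.3, together with compactness of $\mathcal K(K)$, show that $K(\mathfrak g)$ is attained and is at most $600\sqrt d$.

For the lower bounds, use action-independent data and a policy that always plays one fixed action.

**The bound $9/7$.** On a coordinate axis, let $\mathcal S=\mathcal S'=\{\pm1,\pm3\}$. Observe $P^{\rm b}(\pm3)=\delta_{\pm1}$, and set $\kappa=1$ and $v=\mathbb I_{\{\pm3\}}$. The map $(-3,-1,1,3)\mapsto(-1,1,3,1)$ and its mirror image are $1$-Lipschitz completions. Thus $G(\pm1)=1$.

A kernel attaining both values has $P(1)=p\delta_3+(1-p)\delta_{-3}$ and $P(-1)=q\delta_3+(1-q)\delta_{-3}$. The $K$-Lipschitz condition requires
$$4-2p\le2K,\qquad2+2q\le2K,\qquad6(p-q)\le2K.$$
These inequalities imply $K\ge9/7$.

**The bound $\sqrt d/12$.** We may assume $d\ge3$. Let $3K<K_d^-$, and take $T,T_0$ from Lemma B.1 with constant $3K$. Set $\mathcal S=\mathcal S'=T$, $P^{\rm b}(c)=\delta_c$ on $T_0$, $\kappa=3$ and $v=\mathbb I_{T_0}$.

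For $s\notin T_0$, let $c_s\in T_0$ be nearest to $s$, at distance $\delta$. Put
$$\varphi(y)=(1-\|y-s\|/\delta)_+,\qquad P(y)=(1-\varphi(y))\delta_y+\varphi(y)\delta_{c_s}.$$
This kernel extends the data. It is $3$-Lipschitz, because $\varphi$ is $(1/\delta)$-Lipschitz and $\|y-c_s\|\le2\delta$ wherever $\varphi(y)>0$. Hence $G\equiv1$.

If some $P\in\mathcal K(K)$ attained $G$ everywhere, its barycenter would be a $3K$-Lipschitz map $T\to Y$ fixing $T_0$. This is impossible, so $K_d^\star\ge K_d^-/3\ge\sqrt d/12$.

### E.2. The Algorithm

Start from $\hat V_H=\mathsf A_H^\pi\overline r_H$, and compute
$$\hat V_h(s)=(\mathsf A_h^\pi\overline r_h)(s)+\max_{P\in\mathcal K_h(1)}(P^\pi\hat V_{h+1})(s).$$
With one coupling variable for each pair of state–action points and each pair of next states, every maximum is a rational linear program of polynomial size. The size of an optimal vertex is bounded independently of the objective. Thus each stage adds only polynomially many bits to a common denominator.

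Backward induction gives $u_1\le\hat V_1(s_1)$. By Definition 5.1, each stage has a single kernel in $\mathcal K_h(K_d^\star)$ that meets or exceeds all its maxima. Combining these kernels with the rewards $\overline r_h$ gives $\hat V_1(s_1)\le u_{K_d^\star}$. Negating the rewards handles the lower endpoint.

### E.3. Hardness

We use the Label Cover theorem (Arora et al., 1998; Raz, 1998). For every $\varepsilon>0$, there is an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$ with the following property. An instance is a bipartite graph with a map $f_e:\Sigma\to\Sigma$ on each edge $e=(i,j)$. A labeling satisfies $e$ if $f_e$ sends the label of $i$ to the label of $j$. It is NP-hard to distinguish instances in which some labeling satisfies every edge from those in which no labeling satisfies more than an $\varepsilon$ fraction.

Fix $\mathfrak g$ with $K(\mathfrak g)>K$, and rescale its payoff to $[0,1]$. By compactness, $\max_{P\in\mathcal K(K)}\min_s(P^\pi v-G)(s)<0$. The minimax theorem gives a law $\nu$ on $\mathcal S$ with
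$$\Phi:=\max_{P\in\mathcal K(K)}\langle\nu,P^\pi v\rangle<\langle\nu,G\rangle.$$
We may take $\nu$ rational. Put $\gamma=\langle\nu,G\rangle-\Phi$. Choose $\varepsilon$ with $\sqrt{|\mathcal S|\varepsilon}\le\gamma/4$, and an integer $D>1$ with $K/(D-1)\le\gamma/4$.

**Construction.** Number the left vertices $1,2,\dots$. The first three stages use one coordinate axis and action-independent data. The policy plays a fixed action except at stage 4. At stages 1–4, observed rewards are zero and $\rho_h=0$.

1. Stage 1 is fully observed. It draws a uniform edge and moves to the hole of its left endpoint $i$.
2. Vertex $i$ has an observed anchor at $D'i$ and an unobserved hole at $D'i+1$. Here $D'\ge\operatorname{diam}(\mathcal S_3)+2$ and $\kappa_2=1$. The anchor moves to the stage-3 state $(i,1)$.
3. State $(i,l)$, for $l\in\Sigma$, sits at $Di+l/|\Sigma|$ and is fully observed. It draws a uniform edge $e=(i,j)$ at $i$ and a function $\tau:\Sigma\to\mathcal S$ with i.i.d. values from $\nu$. It then moves to state $\tau(f_e(l))$ in a copy of $\mathfrak g$ indexed by $(j,\tau)$. Choose $\kappa_3$ large enough for this kernel.
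4. The copies are translates of $\mathcal S$ at mutual distance at least $\operatorname{diam}(\mathcal S')/\kappa$. They carry the data, constant and policy of $\mathfrak g$, and they share the next-state space $\mathcal S'$.
5. Stage 5 is fully observed and pays $v$. Choose $\rho_5$ large enough.

Since $\mathfrak g$, $\Sigma$ and $D$ are fixed, the instance has polynomial size. Sending each hole $i$ to any state $(i,l_i)$ is a $1$-Lipschitz completion of stage 2. Completions of the different copies at stage 4 can be chosen independently. In particular, Assumption 2.2 holds.

**Satisfiable case.** Send each hole to its satisfying label. All mass entering copy $(j,\tau)$ then lands on the single state $\tau(l_j)$, where $l_j$ is the label of $j$. Complete that copy so as to attain $G(\tau(l_j))$. Averaging over $\tau$ gives $u_1\ge\langle\nu,G\rangle$.

**Unsatisfiable case.** Take any member of $\mathfrak M_K$. The law at hole $i$ is within $K$ of $\delta_{(i,1)}$ in $W_1$. It therefore gives mass at most $K/(D-1)$ to states of other vertices. Redirect this mass to $(i,1)$, which changes the value by at most $\gamma/4$. Call the resulting label law $q_i$.

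Let $p_j$ be the law of $f_e(l)$, where $e=(i,j)$ is a uniform edge at $j$ and $l\sim q_i$. Label each $i$ randomly from $q_i$, and label each $j$ by a mode of $p_j$. Soundness gives $\mathbb E_j\|p_j\|_\infty\le\varepsilon$, where $j$ is the right endpoint of a uniform edge.

Within copy $(j,\tau)$, the entering state has law $\tau_\#p_j$. The conditional value is therefore at most $\Phi+\|\tau_\#p_j-\nu\|_1$. Over the choice of $\tau$, the coordinate $(\tau_\#p_j)(s)$ has mean $\nu(s)$ and variance at most $\nu(s)\|p_j\|_\infty$. Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E_{j,\tau}\|\tau_\#p_j-\nu\|_1\le\sqrt{|\mathcal S|\varepsilon}\le\gamma/4.$$
Hence $u_K\le\Phi+\gamma/2=\langle\nu,G\rangle-\gamma/2$.

The upper endpoint of any $K$-sharp interval distinguishes the two cases. This completes the proof of Theorem 5.2. □
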